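# Redundancy and Deadlock: The Worst-Case Service Capacity of Identical Servers with Cancellation Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joshi and Kaushal bound the throughput of $K$ identical servers with job replication by $K/c$, where $c$ is the least expected server time needed by one job. We determine how loose this bound can be, in the worst case over service time distributions, when copies have i.i.d. service times and cannot be paused or killed. Suppose that canceling replicas takes time at most $K^\alpha c$. As $K\to\infty$, the worst-case capacity is asymptotic to $(\log_2K)/c$ if $\alpha<1$, to $\ln K/(c\ln\ln K)$ if $\alpha=1$, and to $\lfloor\alpha/(\alpha-1)\rfloor/c$ if $\alpha>1$ and $\alpha/(\alpha-1)$ is not an integer. The upper bounds come from two- and three-point distributions and hold for every policy. The matching policies work for every distribution, and they leave servers idle when the delay is positive. We also show that with two servers and a large delay, idling can beat every work-conserving policy by an unbounded factor, contrary to a claim of Joshi and Kaushal.

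## I. Introduction

The time that a shared server takes to run a job is hard to predict. A standard remedy is to run several copies and keep the first to finish [2]. Joshi and Kaushal [1] asked for the largest throughput attainable in this way when replicas may be added adaptively. For $K$ identical servers they proved an upper bound by considering one job in isolation. If the best timetable for launching its replicas consumes expected server time $c$, then throughput is at most $K/c$.

This calculation assumes that a server is available whenever a job needs one. Two effects work against that assumption.

1. *Deadlock.* If every server holds a very slow copy, none is left to launch a replica. An isolated job reaches this state in one way, whereas $w$ concurrent jobs can reach it in exponentially many ways.
2. *Scarcity of cancellations.* If canceling a copy occupies its server for time $\Delta$, only $K/\Delta$ copies can be canceled per unit time. The scheduler must then tolerate moderately slow copies, so it detects the very slow ones late.

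We find the worst-case combined cost of these effects, with sharp leading constants. Of the $K$ servers counted by the bound, only about $\log_2K$ may be useful when $\Delta/c$ is well below $K$. Above that threshold the number is a constant, which descends through the integers to $1$ as the delay grows.

### A. Related Work

**Throughput under Aging Assumptions.** Koole and Righter [3] show that full replication is optimal for new-worse-than-used service times. Comparisons of replication levels under related assumptions appear in [4], [5], and [6] surveys stability results. We assume only that service times are positive and have finite mean.

**Delayed Replicas.** Wang, Joshi and Wornell [7] study replica timetables for a single task. They observe that a delayed replica can reduce the cost of a two-point distribution, and our examples use a timetable of this kind. Anselmi and Walton [8] find the stability region when a copy is killed at a timeout and relaunched. That action is unavailable in the model of [1].

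**Highly Variable Service Times.** Raaijmakers, Borst and Boxma [9] study scaled Bernoulli service times when each job is sent to a fixed number of random servers. They show that the stability condition is asymptotically independent of the total number of servers. Our examples add a rare third value to essentially their distribution.

**Cancellation Delays.** Lee, Pedarsani and Ramchandran [10] and Sun, Koksal and Shroff [11] study latency with cancellation overheads for particular classes of distributions.

**Differences from Previous Works.** The closest work is [1], whose model and bound we use. We know of no earlier determination of the worst-case gap between that bound and the capacity. Our converse applies to all adaptive policies, and our achievability result applies to all distributions.

## II. Problem Formulation

There are $K\ge2$ identical servers and a central queue that never empties.

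### A. Job Service Times

The service times of all copies are independent and distributed as $X$, where $X>0$ and $\mathbb E[X]<\infty$. A job departs when its first copy finishes, and all its copies run until then. A job with a single copy frees its server on departure. If it had two or more copies, each of its servers spends a further time $\Delta\ge0$ in a *cancellation window*.

### B. Scheduling Policy

A free server may start a new job, replicate a running job, or stay idle. Decisions may use the distribution of $X$, the observed history and randomization. A policy is *work-conserving* if it never leaves a free server idle. The policies in [1] are work-conserving, and Claim 1 there asserts that this restriction loses nothing. We keep the two classes separate.

### C. Performance Metrics

**Definition 1 (Service Capacity).** Let $N(T)$ count departures up to time $T$. The throughput of a policy is $\limsup_{T\to\infty}\mathbb E[N(T)]/T$. Its supremum over all policies is $R^*$, and its supremum over work-conserving policies is $R^*_{wc}$.

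The policies we construct consist of i.i.d. cycles, so their throughput equals the almost sure departure rate used in [1]. By Fatou's lemma, our upper bounds also apply to the mean of that rate for any policy.

A *timetable* $\mathbf t$ consists of launch times $0=t_1\le t_2\le\dots\le t_K\le\infty$. A job that follows it departs at $S=\min_k(t_k+X_k)$ and consumes server time

$$C(\mathbf t)=\sum_{k=1}^K(S-t_k)^++\Delta\Big(\mathbb 1(t_2<S)+\sum_{k=2}^K\mathbb 1(t_k<S)\Big).$$

Let $c=\inf_{\mathbf t}\mathbb E[C(\mathbf t)]$. Theorem 4 of [1] states that

$$R^*_{wc}\le K/c.\tag{1}$$

**Definition 2 (Number of Useful Servers).** For $0\le d\le\infty$, let

$$\eta(K,d)=\inf cR^*,\qquad \eta_{wc}(K,d)=\inf cR^*_{wc},$$

where the infima range over all distributions of $X$ and all delays with $\Delta\le dc$.

Thus $K/\eta_{wc}$ is the worst-case factor by which (1) exceeds $R^*_{wc}$, and $K/\eta$ is the corresponding factor for $R^*$. Clearly $\eta_{wc}\le\eta$.

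### D. Main Contributions and Organization

A small example shows what (1) overlooks.

**Example 1.** Let $K=2$ and $\Delta=0$. Let $X=1/p^2$ with probability $p$, and $X=1$ otherwise. Consider the limit $p\to0$.

Replicating an isolated job at age $1$ costs $3$. One unit is ordinary work, and two units come from the event, of probability $p^2$, that both copies are slow. So (1) allows a throughput of $2/3$.

Full replication achieves $1/2$. Suppose instead that we start two jobs and replicate whichever remains. There are now three ways to deadlock: both jobs are slow, the first job and its replica are slow, or the second job and its replica are slow. Two jobs therefore take expected time $1+3$, and the throughput is again $1/2$. Theorem 3 below shows that no policy does better.

Our main result describes this loss for many servers.

**Theorem 1 (Worst-Case Capacity).** *Fix $\alpha\ge0$. As $K\to\infty$,*

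$$\eta(K,K^\alpha)\sim\begin{cases}\log_2K,&\alpha<1,\\[2pt] \ln K/\ln\ln K,&\alpha=1,\\[2pt] \big\lfloor\frac{\alpha}{\alpha-1}\big\rfloor,&\alpha>1,\ \frac{\alpha}{\alpha-1}\notin\mathbb Z.\end{cases}$$

*Also $\eta(K,0)\sim\eta_{wc}(K,0)\sim\log_2K$. For every $K\ge2$, $\eta(K,\infty)=1$.*

For instance, the limit is $3$ for $4/3<\alpha<3/2$, it is $2$ for $3/2<\alpha<2$, and it is $1$ for $\alpha>2$. In the last case there are systems on which serving one job at a time is asymptotically optimal, although (1) allows $K$ times as much.

**Theorem 2 (Work-Conserving Policies).**

*(a) $\eta_{wc}(2,0)=\eta(2,0)=3/2$.*

*(b) For $1<d<\infty$,*
$$\frac1{11\sqrt{1+d}}\le\eta_{wc}(2,d)\le\frac{12}{\sqrt d},$$
*and some two-server system with $\Delta\le dc$ has $R^*\ge(\sqrt d/12)R^*_{wc}$.*

*(c) For $K\ge3$, $\eta_{wc}(K,\infty)\ge1/10$.*

Section III gives the hard distributions, Section IV gives the matching policies, and Section V discusses work conservation. The longer proofs are collected in the Appendix.

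### E. Notation

We write $[n]=\{1,\dots,n\}$ and $\bar F(x)=\Pr(X>x)$. The minimum of $K$ independent service times is $X_{1:K}$, and

$$\psi(\tau)=\mathbb E[(X_{1:K}-\tau)^+]=\int_\tau^\infty\bar F(x)^K\,dx.$$

The *age* of a running copy is the time since its launch.

## III. Upper Bounds on the Service Capacity

**Definition 3 (Three-Point System).** Fix $K$, $M\ge1$, $\lambda>0$ and $\Delta$, with $\Delta\ge M$ if $M>1$. For small $p>0$, put $L=\lambda p^{-K}$ and

$$X=\begin{cases}p&\text{w.p. }1-1/M,\\ M&\text{w.p. }1/M-p,\\ L&\text{w.p. }p.\end{cases}$$

Let $\beta=0$ if $M=1$, and $\beta=KM/\Delta$ otherwise.

**Theorem 3 (Deadlock Bound).** *In the three-point system, as $p\to0$, we have $1\le c\le1+K\lambda+o(1)$ and*

$$R^*\le\max_{w\in[K]}\frac{w}{1+\lambda\big((1+M)^w-1\big)/M}+\beta+o(1).\tag{2}$$

*If $K=2$, then also*

$$R^*_{wc}\le\frac2{1+\lambda M}+\beta+o(1).\tag{3}$$

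In (2), $w$ is the number of concurrent jobs, and the denominator includes the time lost to deadlock. The term $\beta$ bounds what can be gained by replicating a copy before learning whether its service time is $M$ or $L$.

The steps in Theorem 1 can be read from this formula. We can take $\lambda$ almost as large as $1/K$ without affecting $c$. When $\Delta=K^\alpha$, we can take $M$ almost as large as $K^{\alpha-1}$ while keeping $\beta$ small. Deadlock then dominates once $M^{w-1}$ exceeds $K$, that is, once $w>\alpha/(\alpha-1)$.

**Corollary 1.** *The upper bounds in Theorem 1 hold.*

*Proof.* We have $((1+M)^w-1)/M\ge(1+M)^{w-1}$, and $w/(1+M)^{w-1}$ is non-increasing over the positive integers. Hence, if an integer $s\ge1$ satisfies $\lambda(1+M)^s\ge2$, the maximum in (2) is at most $s$. Since $c\ge1$, it follows that

$$\eta(K,d)\le(1+K\lambda)(s+\beta)\qquad\text{for all }d\ge\Delta.$$

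For large $K$, take $\lambda=1/(K\ln K)$ and the following parameters.

| Case | $\Delta$ | $M$ | $s$ |
|---|---|---|---|
| $d=0$ or $\alpha<1$ | $0$ | $1$ | $\lceil\log_2(2/\lambda)\rceil$ |
| $\alpha=1$ | $K$ | $\ln K/(\ln\ln K)^2$ | $\lceil\ln(2/\lambda)/\ln(1+M)\rceil$ |
| $\alpha>1$ | $K^\alpha$ | $K^{\alpha-1}/\ln K$ | $\lfloor\alpha/(\alpha-1)\rfloor$ |

In each row $\beta=o(s)$. In the last row $s(\alpha-1)>1$, so $\lambda(1+M)^s\to\infty$.

For fixed $K$ and $d=\infty$, take $s=1$, $M=2/\lambda$ and $\Delta=M/\lambda$, and let $\lambda\to0$. ∎

## IV. The Rotation Policy

We now show that no distribution is asymptotically worse than these examples. Fix any timetable and choose the time unit so that

$$\mathbb E[C(\mathbf t)]=1.\tag{4}$$

Then $c\le1$, so $\Delta\le d$. A throughput guarantee that holds under (4) for every timetable is a lower bound on $cR^*$, because the timetable can be taken arbitrarily close to optimal.

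**Lemma 1.** *Assume (4). Fix $0<\gamma\le1/2$, and let $K_0(\gamma)$ be sufficiently large.*

*(i) $\mathbb E[\min(X,\Delta)]\le1$.*

*(ii) If $\Delta\ge2$ or $K=2$, then $\psi(2)\le1/K$. If $K\ge K_0(\gamma)$, then $\psi(1+\gamma)\le1/K$.*

*(iii) If $K\ge K_0(\gamma)$, then either $\Pr(X\le1+\gamma)\ge(\ln K)^{-3}$, or full replication has throughput at least $\log_2K$.*

By part (ii), a policy can afford about $K$ ways of deadlocking per unit time. The following structure lets us count them.

**Definition 4 (Round).** A round has a finite ordered set of job labels, each with a fixed set of *owner* servers. A job is *opened* when it is taken from the queue and launched on its owners, and it stays open until it departs. Any other copy is launched only after the last opening of the round, and it replicates the open job with the lowest label.

Given $\tau>0$, call a round *stalled* while all $K$ servers run copies of its jobs with age at least $\tau$.

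**Lemma 2.** *If the set of open jobs can take at most $Q$ values, the expected stalled time of a round is at most $Q\psi(\tau)$.*

*Proof.* Sample in advance an independent service time for each pair of a server and a label. Suppose that the round is stalled with open set $A$. The owners of each job in $A$ are running that job. Every other server joined the lowest open job, which remains lowest until it departs, so it is running $\min A$.

Thus $A$ determines $K$ distinct samples. The stalled time with open set $A$ is at most the excess of their minimum over $\tau$, which has mean $\psi(\tau)$. Summing over $A$ completes the proof. ∎

**Definition 5 (Rotation Policy).** Form $P$ disjoint, equally large *pods* of servers, and assign successive rounds to them cyclically. A round uses only its pod for a time $\ell$, where $(P-1)\ell\ge\Delta$. It ends then if no job is open. Otherwise it *fails* and is extended as follows.

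1. Wait for time $\Delta$.
2. Until no job is open, let every free server in the system replicate the lowest open job.
3. Wait for another $\Delta$.

**Lemma 3.** *Suppose that a round has at most $m$ open jobs at a time, has at most $Q$ possible open sets, and fails with probability $f$. Then the rounds are i.i.d. in length and job count, and their mean length is at most*

$$\ell+f(m+2)(\Delta+\tau)+Q\psi(\tau).\tag{5}$$

*Proof.* A pod is free when its turn comes, since $(P-1)\ell\ge\Delta$ and a failed round leaves all servers free. Step 1 outlasts all windows from earlier rounds. So each round depends only on its own service times.

Step 2 consists of at most $m$ intervals between departures. Within time $\Delta$ of the start of such an interval all servers are running, and after a further $\tau$ the round is stalled. Now apply Lemma 2. ∎

We use two kinds of rounds.

**Short rounds.** A pod consists of $m$ blocks of $g$ servers. Each block owns one job and opens it at the start of the round. Here $\ell=\tau$ and $Q=2^m$.

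**Long rounds.** A pod consists of $m$ workers and $g$ helpers. Each worker runs single-copy jobs back to back. It opens at most $n$ jobs, and opens them only before time $\theta$. At times $\theta,\theta+2,\dots,\theta+2(g-1)$, an unused helper replicates the lowest open job, if there is one. Here $\ell=\theta+2g$ and $Q=(n+1)^m$.

**Theorem 4 (Achievability).** *The lower bounds in Theorem 1 hold.*

The proof uses short rounds for delays well below $K$, unless full replication already suffices, and long rounds for larger delays.

## V. Work-Conserving Policies

For two identical servers, the pause-and-replicate bound of [1] equals $2/c$. Indeed, the throughput in Theorem 3 of [1] is $2$ divided by a weighted average of the costs $\mathbb E[C(0,t)]$ at its two thresholds. By Theorem 2(a), both bounds of [1] therefore have a worst-case gap of exactly $4/3$ for two identical servers with $\Delta=0$.

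Theorem 2(b) shows that the gap is unbounded when the delay is large, and that Claim 1 of [1] fails in that case. The argument for that claim advances each replica to the moment when its server became free. At that moment, however, the scheduler does not know which job will need a replica. In our example the second server is most valuable as an idle reserve. Giving it separate jobs multiplies the risk of deadlock, and replicating every job incurs $\Delta$ each time.

With three or more servers, a work-conserving policy can keep a reserve by placing $K-1$ servers in a common cancellation window while the remaining server works. This is the idea behind Theorem 2(c).

## VI. Concluding Remarks

The single-job bound $K/c$ can be improved by a factor close to $K/\log_2K$ without cancellation delay, and by a factor close to $K$ with a large delay. When idling is allowed, the rotation policy shows that these factors, and the intermediate ones in Theorem 1, are the largest possible.

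These are worst-case statements. The hard distributions depend on $K$ and contain extremely rare, extremely long service times, so they do not show that (1) is loose for a fixed distribution as $K$ grows. We have not determined the limit when $\alpha/(\alpha-1)$ is an integer. For large $K$ and positive delays, we know only that $\eta_{wc}$ lies between $1/10$ and $\eta$. Heterogeneous servers are not treated here.

## Appendix

### Proof of Lemma 1

(i) If $X_1\le t_2$, then $C(\mathbf t)\ge X_1$. Otherwise $S>t_2$ and $C(\mathbf t)\ge\Delta$. Hence $C(\mathbf t)\ge\min(X_1,\Delta)$ for every timetable.

(ii) Let $n(x)=|\{k:t_k\le x\}|$. Then $\Pr(S>x)\ge\bar F(x)^{n(x)}$. For $y\in[0,1]$ the function $n\mapsto ny^n$ is log-concave, so its minimum on $[1,K]$ is at an endpoint. Therefore

$$1\ge\int_0^\infty n(x)\Pr(S>x)\,dx\ge\int_0^\infty\min\{\bar F(x),K\bar F(x)^K\}\,dx.$$

If $\bar F(\tau)^{K-1}\le1/K$, the minimum is the second term on $[\tau,\infty)$, and so $\psi(\tau)\le1/K$. This condition holds for $\tau=2$ when $\Delta\ge2$, since (i) gives $\bar F(2)\le1/2$.

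If the condition fails, the minimum is the first term on $[0,\tau]$, so $1\ge\tau\bar F(\tau)>\tau K^{-1/(K-1)}$. This is impossible for $K=\tau=2$, and also for $\tau=1+\gamma$ with $K$ large.

(iii) Put $\tau=1+\gamma$ and $k=\lceil\ln^2K\rceil$. Suppose that $\Pr(X\le\tau)<(\ln K)^{-3}$. Then $\xi=\bar F(\tau)^k\ge1-o(1)$. Treating the first $k$ copies separately from the rest gives

$$\Pr(S>x)\ge\xi\,\bar F\big((x-t_k)^+\big)^K\qquad(x\le\tau).$$

Thus $1\ge\mathbb E[S]\ge\xi\min(t_k,\tau)$, and so $t_k\le1+\gamma/2$ for large $K$. Since $C(\mathbf t)\ge k(S-t_k)^++k\Delta\mathbb 1(S>t_k)$,

$$1\ge k\xi\Big(\Delta+\int_0^{\gamma/2}\bar F(x)^K\,dx\Big).$$

By monotonicity, the integral over $[0,\tau]$ is at most $4/\gamma$ times the integral over $[0,\gamma/2]$. Together with (ii), this gives, for large $K$,

$$\Delta+\mathbb E[X_{1:K}]\le\frac4{\gamma k\xi}+\frac1K\le\frac1{\log_2K}.$$

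The left side is the mean time per job under full replication. ∎

### Proof of Theorem 3

**The cost of one job.** If $M=1$, then $X\ge1$, so $c\ge1$. If $M>1$, the proof of Lemma 1(i) gives $c\ge\mathbb E[\min(X,M)]\ge1$. The timetable $t_2=\dots=t_K=M$ gives

$$c\le\mathbb E[\min(X,M)]+pK\big(\Delta+M+p^{K-1}L\big)=1+K\lambda+o(1).$$

**Classifying times.** Fix a policy, and observe the system at time $u$ after all events and decisions at $u$. Given the history, the service times of the running copies are independent, each distributed as $X$ conditioned to exceed the copy's age.

Call a copy *long* if its service time is $L$. A running copy is *young* if its age is less than $M$, and *old* otherwise. Old copies are long. Let $W(u)$ be the number of running jobs with a young copy, and let $I(T)=\int_0^TW(u)\,du$. A time with $W(u)\ge1$ is called:

- *exceptional* if some running copy has age above $(1-\sqrt p)L$, or if $M>1$ and some running copy has age below $p$;
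- *dirty* if it is not exceptional and there is an old copy;
- *clean* otherwise.

We first bound the departures by $I$, and then bound the contribution of each class of times to $I$.

**Step 1: Departures.** If $M=1$, the first copy of each departed job was young for a full time unit. Hence $N(T)\le I(T)$.

If $M>1$, let $V(T)\ge N(T)$ count the copies launched by time $T$. A launch is decided before its service time is drawn, so the expected number of these copies with service time at least $M$ is $\mathbb E[V(T)]/M$. If such a copy is the only one its job ever receives, it contributes $M$ to $I(T+M)$. Otherwise it is followed by a window, which can happen for at most $T/\Delta+1$ of these copies per server. Hence

$$\mathbb E[V(T)]\le\mathbb E[I(T+M)]+MK(T/\Delta+1)\le2K(T+M).\tag{6}$$

In both cases the throughput is at most $\limsup_T\mathbb E[I(T)]/T+\beta$.

**Step 2: Exceptional times.** A copy spends at most a fraction $\sqrt p$ of its elapsed running time at ages above $(1-\sqrt p)L$. It spends at most time $p$ at ages below $p$. By (6), the exceptional times in $[0,T]$ have expected measure at most $K\sqrt p\,T+2pK(T+M)$.

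**Step 3: Dirty times.** Let $u$ be dirty. Consider the event that every running copy is long and that the next copy, if any, on every other server is long. One copy is already known to be long, so this event has conditional probability at least $p^{K-1}$. It implies the event $H(u)$ that no job departs during $(u,u+\sqrt pL)$.

Fix a grid $u_0,u_0+M,u_0+2M,\dots$, and consider these intervals for the dirty grid points at which $H$ occurs. Any time $v$ lies in at most $K$ of them. Indeed, each such grid point whose interval contains $v$ has a young copy that is still running at $v$, and young copies at different grid points are distinct.

The total length of the intervals starting in $[0,T]$ is therefore at most $K(T+L)$. Integrating over $u_0\in[0,M)$ and taking expectations gives

$$\sqrt pL\,p^{K-1}\;\mathbb E\int_0^T\mathbb 1(u\text{ dirty})\,du\le MK(T+L).$$

So the dirty times in $[0,T]$ have expected measure at most $MK\sqrt p\,(T+L)/\lambda$.

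**Step 4: Clean times.** Let $u$ be clean. Number the running jobs $1,\dots,w$, where $w=W(u)$. Each running copy is independently long with probability $pM$, and otherwise has service time $M$.

For nonempty $A\subseteq[w]$, let $g(A)\ge|A|$ be the number of servers running jobs in $A$. Call a job *relevant* if it belongs to $A$ or starts after $u$. Let $E_A$ be the event that both of the following hold.

1. The jobs whose running copies are all long are exactly those in $A$.
2. On each of the other $K-g(A)$ servers, the first copy of a relevant job launched after $u$, if any, is long.

These events are disjoint. To bound the probability of the second condition given the first, reserve a fresh sample on each server for the copy in question. This gives

$$\Pr(E_A\mid\text{history})\ge(pM)^{g(A)}(1-pM)^Kp^{K-g(A)}=(1-pM)^Kp^KM^{g(A)}.$$

Suppose that $E_A$ occurs. Until the first relevant job departs, a server that takes a relevant job stays on it. Thus all copies of relevant jobs up to that departure are long, and all were launched after $u-M$. The departure consequently occurs after $u+L-M$.

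The jobs in $A$ therefore have old copies throughout $[u+M,u+L-M]$. So $E_A$ implies the event $G(u)$ that this interval contains no clean time. Put

$$\lambda'=(1-pM)^Kp^K(L-2M)=\lambda-o(1).$$

Summing over $A$ yields

$$(L-2M)\Pr(G(u)\mid\text{history})\ge\lambda'\sum_{A\ne\emptyset}M^{g(A)}\ge\lambda'\big((1+M)^w-1\big).\tag{7}$$

On a grid of spacing $M$, give each clean point $u$ the interval $[u,u+M)$, extended to $[u,u+L-M)$ if $G(u)$ occurs. These intervals are disjoint, so those starting in $[0,T]$ have total length at most $T+L$. Averaging over the grid offset and using (7), we obtain

$$\mathbb E\int_0^T\mathbb 1(u\text{ clean})\Big(1+\lambda'\,\frac{(1+M)^{W(u)}-1}{M}\Big)du\le T+L.$$

Hence clean times contribute to $\mathbb E[I(T)]$ at most $T+L$ times the maximum in (2), evaluated at $\lambda'$. Since $W\le K$, the times in Steps 2 and 3 contribute $O(\sqrt p)(T+L)$, uniformly over policies. Letting $T\to\infty$ and then $p\to0$ proves (2).

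Finally, suppose that $K=2$ and the policy is work-conserving. Every window is shared by both servers, so both are running at every clean time. Then $g([w])=2$, and the sum in (7) is at least $M^2$. The same argument gives (3). ∎

### Proof of Theorem 4

Assume (4). Serving one job at a time according to the timetable takes time $S+\Delta\mathbb 1(t_2<S)\le C(\mathbf t)$ per job. Hence $\eta(K,\infty)\ge1$.

For the other bounds, fix $0<\gamma\le1/2$ and let $K$ be large. All error terms below are uniform over the distribution of $X$.

**Small delay.** Suppose that $\Delta\le K^a$ for a fixed $a<1$. By Lemma 1(iii), we may assume that $\Pr(X\le1+\gamma)\ge(\ln K)^{-3}$. Use short rounds with

$$\tau=1+\gamma,\qquad m=\lfloor\log_2(\gamma K)\rfloor,\qquad g=\lceil\ln^5K\rceil,\qquad P=\lfloor K/(mg)\rfloor.$$

Then $(P-1)\ell\ge\Delta$ and $f\le me^{-\ln^2K}$, and Lemma 1(ii) gives $Q\psi(\tau)\le\gamma$. By (5), the throughput is at least

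$$\frac{m}{1+2\gamma+o(1)}.\tag{8}$$

Letting $\gamma\to0$ after $K\to\infty$ settles the case $\alpha<1$.

For $\Delta=0$, the same bound holds without idling. Divide all $K$ servers into $m$ blocks of size at least $g$, each owning one job. Let each freed server immediately replicate the lowest open job, and begin the next round as soon as none is open.

Except with probability at most $me^{-\ln^2K}$, such a round lasts at most $\tau$. It always lasts at most $m\tau$ plus its stalled time. Lemma 2 again gives (8).

**Large delay.** Let $\alpha\ge1$. If $\Delta\le\sqrt K$, then (8) is more than we need. So suppose that $\sqrt K<\Delta\le K^\alpha$. Use long rounds with

$$\tau=2,\qquad g=\lceil\ln K\ln\ln K\rceil,\qquad\theta=\frac{g\max(\Delta,K)}{\gamma K},\qquad n=\lceil\theta/\gamma\rceil,$$

and with $m\le g/4$ to be chosen below. For large $K$ we have $\theta\le\Delta$ and $\ell\le(1+2\gamma)\theta$. With $P=\lfloor K/(m+g)\rfloor$, we also have $(P-1)\ell\ge K\theta/(2g)\ge\Delta$.

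By Lemma 1(i), each helper's service time is at most $2$ with probability at least $1/2$, independently of the past. A failed round has fewer than $m$ such successes among its $g$ helpers. Hoeffding's inequality gives $f\le e^{-g/8}$, which decays faster than any power of $K$. By (5) and Lemma 1(ii), the mean length of a round is at most

$$(1+2\gamma)\theta+o(1)+(n+1)^m/K.\tag{9}$$

Let $J\le n$ be the number of jobs that one worker opens. It is a stopping time for that worker's service times. If $J<n$, then $\sum_{i\le J}\min(X_i,\theta)\ge\theta$. Since $\mathbb E[\min(X,\theta)]\le1$, Wald's identity gives $\mathbb E[J]\ge\theta\Pr(J<n)$. Also $\gamma\mathbb E[J]\ge\theta\Pr(J=n)$. Adding these inequalities gives

$$\mathbb E[J]\ge\theta/(1+\gamma).$$

It remains to choose $m$ so that the last term of (9) is $o(\theta)$.

- If $\alpha=1$, then $n+1=(\ln K)^{1+o(1)}$. Take $m=\lfloor\ln K/\ln(n+1)\rfloor\sim\ln K/\ln\ln K$. The last term is at most $1=o(\theta)$.
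- If $\alpha>1$ and $\alpha/(\alpha-1)\notin\mathbb Z$, take $m=\lfloor\alpha/(\alpha-1)\rfloor$, so that $(m-1)(\alpha-1)<1$. Since $\theta\le K^{\alpha-1+o(1)}$, the last term is $\theta\cdot O(\theta^{m-1}/K)=o(\theta)$.

In both cases $m\le g/4$ for large $K$, and the throughput is at least

$$\frac{m}{(1+\gamma)(1+2\gamma+o(1))}.$$

Let $K\to\infty$ and then $\gamma\to0$. Together with Corollary 1, this also completes the proof of Theorem 1. ∎

### Proof of Theorem 2

The lower bounds use the normalization (4).

**(a)** Theorem 3 with $K=2$, $M=\lambda=1$ and $\Delta=0$ gives $cR^*\le3/2+o(1)$.

For the lower bound, repeat the following work-conserving cycle. First serve one job on both servers. Then start two jobs separately, and replicate the remaining one when a server becomes free. The cycle serves three jobs in mean time

$$\mathbb E\big[2\min(X_1,X_2)+\min(|X_1-X_2|,X_3)\big].$$

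Write $Y_i=\min(X_i,t_2)$ and $Z_i=(X_i-t_2)^+$. Put $a=\mathbb E[Y_1]$ and $b=\mathbb E[\min(Z_1,X_3)]$, so that (4) reads $a+2b=1$. Both $Y_i$ and $Z_i$ are non-decreasing in $X_i$. Hence

$$\min(X_1,X_2)=\min(Y_1,Y_2)+\min(Z_1,Z_2),\qquad|X_1-X_2|=|Y_1-Y_2|+|Z_1-Z_2|.$$

The expression inside the expectation is therefore at most

$$Y_1+Y_2+2\min(Z_1,Z_2)+\min(Z_1,X_3)+\min(Z_2,X_3).$$

Since $Z_2\le X_2$, its mean is at most $2a+4b=2$. The throughput is at least $3/2$.

**(b)** Take $\lambda=1$, $M=\sqrt d$ and $\Delta=d$ in Theorem 3. For small $p$, (3) gives $cR^*_{wc}\le12/\sqrt d$. Theorem 4 gives $cR^*\ge1$ for the same system.

For the lower bound, use cycles of $n=\lceil\sqrt{1+d}\rceil$ jobs. A free server starts the next job of the cycle. Once all $n$ have started, it replicates the job still running, if any. The cycle ends when all $n$ jobs have departed and both servers are free.

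A cycle has at most $n+1$ copies and at most one window, and both servers are running outside that window. The time during which some running copy has age below $2$ is at most $2(n+1)$. Number the copies in launch order. Any given pair runs together, with both ages at least $2$, for expected time at most $\psi(2)\le1/2$. The mean cycle length is thus at most

$$2(n+1)+\frac{n(n+1)}4+d\le\frac{11}2n^2.$$

The throughput is at least $2/(11n)\ge1/(11\sqrt{1+d})$.

**(c)** If $\Delta\le2$, full replication has throughput at least $1/3$, because $\mathbb E[X_{1:K}]\le\mathbb E[S]\le1$. Suppose that $\Delta>2$.

At the start of a cycle, servers $2,\dots,K$ form a block and launch one common job. Server $1$ runs single-copy jobs until one of the following happens.

- Server $1$ becomes free at a time at least $\Delta$ while the block's job is still running. It then replicates that job.
- The block leaves its window. It then replicates the job on server $1$. If server $1$ is free at the same instant, the cycle simply ends.

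After either replication, one job occupies all servers, and the cycle ends with that job's window. This policy is work-conserving.

Let $X_1,X_2,\dots$ be the service times of the successive copies on server $1$. Let $J$ be the first index with $\sigma=X_1+\dots+X_J\ge\Delta$, and define $J'$ in the same way from $X_{J+1},X_{J+2},\dots$. By Wald's identity and Lemma 1(i), their common mean $\nu$ satisfies $\nu\ge\Delta>2$. The cycle serves at least $J$ jobs.

Server $1$ launches at most $J+J'$ copies. Indeed, either the block's first job is still running at time $\sigma$, or the block leaves its window by time $\sigma+\Delta$.

The block launches at most twice and spends at most $2\Delta$ in windows. At all other times every server is running. The time during which some running copy has age below $2$ is at most $2(J+J'+2)$. Let $B_1,B_2$ be the minimum service times of the block's two possible launches. The remaining time is at most

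$$\sum_{k\le J+J'}\ \sum_{i=1}^2\big(\min(X_k,B_i)-2\big)^+.$$

The event $\{k\le J+J'\}$ depends only on $X_1,\dots,X_{k-1}$, so this sum has mean $4\nu\psi(2)\le4\nu/3$. The mean cycle length is therefore at most $2\Delta+4\nu+4+4\nu/3<10\nu$. ∎
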